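# Incremental Network Optimization with Weighted Increments: Quasi-Polynomial Algorithms for Planar Node Separators and Spanning Trees

Claude

*Autonomous unpublished manuscript*

We study incremental network problems in which every change has an integer weight and the total weight of the changes is limited. Lagrangian relaxation leaves a gap on such problems. We replace the multiplier by a prediction of which local changes are worth making, and show that the prediction needs only polylogarithmically many corrections. This gives deterministic exact algorithms that accept arbitrary costs and whose running time is quasi-polynomial in the size of the network and the total weight.

For every fixed $\alpha\in(1/2,1)$, we find a minimum cost $\alpha$-balanced node separator of a planar graph in this time, given nonnegative costs and weights. Neither the cost nor the balance is relaxed. In particular, a smallest $2/3$-balanced separator of an $n$-node planar graph can be found in $2^{O(\log^7 n)}$ time. The proof goes through the planar incremental node cut problem in which a source side with a bounded number of components may only grow. We also solve the incremental minimum spanning tree problem with weighted increments in every graph. This yields a $(1+\varepsilon)$-approximation for the constrained minimum spanning tree problem that meets the budget and uses $2^{O(\log^4(m/\varepsilon))}$ operations on $m$ arcs.

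*Subject classifications:* networks/graphs: theory, tree algorithms; analysis of algorithms: computational complexity.

## 1. Introduction

An incremental optimization problem consists of an optimization problem, a current solution $x^0$, a measure $f(x,x^0)$ of change, and a limit $k$. The task is to find a best solution $x$ with $f(x,x^0)\le k$. Şeref, Ahuja, and Orlin (2009) introduced this model and examined six network problems. They solved the spanning tree problem by searching for one Lagrangian multiplier, and they proved the cut problem NP-complete by a reduction from graph partitioning.

Their measures count all changes equally. In planning, some changes are much more disruptive than others, so it is natural to give each change a weight. With weights, even the spanning tree problem contains the knapsack problem, and the optimum need not solve any Lagrangian relaxation. We ask what can replace the multiplier when the weights are moderate integers and the costs are arbitrary. This question leads to two classical problems.

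The first is the *constrained minimum spanning tree problem*, which is weakly NP-hard (Aggarwal et al. 1982). Its approximation schemes take time exponential in $1/\varepsilon$ (Ravi and Goemans 1996, Hassin and Levin 2004). Determinant methods (Barahona and Pulleyblank 1987) are efficient when both criteria are small integers, and they give a fully polynomial scheme that may exceed the budget (Hong et al. 2004). Matroids given by an oracle admit no fully polynomial scheme (Doron-Arad et al. 2024). For spanning trees, we know of no earlier scheme that meets the budget in time quasi-polynomial in $1/\varepsilon$.

The second is to find an optimal *balanced node separator* of a planar graph. Lipton and Tarjan (1979) showed that $O(\sqrt n)$ nodes always suffice, but a given graph may have a much smaller separator. Finding the best one is NP-hard in general graphs (Bui and Jones 1992), and in planar graphs with binary-encoded weights (Fukuyama 2006). Constant-factor and parameterized algorithms are available when the balance is relaxed (Amir et al. 2003, Feige and Mahdian 2006, Feige et al. 2008). For planar arc cuts, see Garg et al. (1999) and Fox et al. (2015). To our knowledge, the best previous exact bound for unweighted planar graphs, in terms of $n$, is the $2^{O(\sqrt n)}$ bound from treewidth dynamic programming.

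Our approach starts from a familiar pigeonhole argument (see, e.g., Eisenbrand and Shmonin 2006). Among logarithmically many independent changes, some can be made and others reversed so that the weights cancel and the cost does not rise. That pattern cannot be available at a unique optimum. Alon et al. (2021) showed that partial sign patterns with such an exclusion can be predicted with few mistakes. Our contribution is to organize the network problems so that these few mistakes determine the optimum.

The rest of the paper proceeds as follows. In §2, we give the prediction theorem and apply it to spanning trees (Theorem 2.6 and Corollary 2.7). In §3, we treat planar node cuts (Theorem 3.3) and balanced separators (Theorem 3.9). The algorithms are quasi-polynomial, not polynomial, and the separator theorem does not cover $\alpha=1/2$.

## 2. Algorithms Based on Predicting Signs

All graphs are undirected, and logarithms have base 2. An addition, subtraction, or comparison of costs counts as one operation. For rational costs, the bit complexity is larger by a polynomial factor.

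We replace the cost $c_i$ of the $i$th arc or node by the pair $(c_i,2^i)$ and order pairs lexicographically. Distinct sets then have distinct costs, and nonnegative costs become positive. An optimum for the new costs is optimal for the old ones.

Let $I$ be a set of at most $M$ *items*, where $M\ge2$. A *signing* assigns $+$ or $-$ to some of the items. Let $\mathcal A$ be a nonempty family of *admissible* signings that is closed under restriction. It has *dimension less than $d$* if every set of $d$ items is the domain of some inadmissible signing.

For a signing $\beta$, let $s(\beta)$ count the sets $J$ of unsigned items such that every way of extending $\beta$ to $J$ is admissible. The *prediction* of $\beta$ signs all items. It agrees with $\beta$ where $\beta$ is defined. Any other item $i$ is predicted $+$ if $s(\beta\cup i^+)\ge s(\beta\cup i^-)$, and $-$ otherwise. A *correction* adds an unsigned item to $\beta$ with the sign opposite to its prediction.

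The next theorem is the halving argument of Alon et al. (2021), in the form we need.

**Theorem 2.1.** *Suppose that $\mathcal A$ has dimension less than $d$, and let $\Delta=\lfloor d\log M\rfloor$. A sequence of corrections that starts at the empty signing and stays in $\mathcal A$ has length at most $\Delta$. Hence every admissible signing is extended by the prediction of a signing of at most $\Delta$ items. The prediction of $\beta$ can be computed by $(2M)^{O(d)}$ admissibility tests on signings of at most $|\beta|+d$ items.*

*Proof.* Every set counted by $s$ has fewer than $d$ items. This gives the last claim and the bound $s(\emptyset)\le M^d$. Also, $s(\beta)\ge1$ when $\beta$ is admissible.

If $J$ is counted by either $s(\beta\cup i^+)$ or $s(\beta\cup i^-)$, then it is counted by $s(\beta)$. If it is counted by both, then $s(\beta)$ also counts $J\cup\{i\}$. Thus
$$s(\beta)\ge s(\beta\cup i^+)+s(\beta\cup i^-),$$
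and each correction at least halves $s$. To extend a given admissible signing, keep correcting the prediction at an item where the two disagree. ∎

In both applications, each item has a vector $(\ell,z)$, where $\ell$ is an integer with $|\ell|\le W$ and $z$ is a cost. The sign $-$ negates the vector. A nonempty signing is *improving* if its vectors sum to $(0,z)$ with $z\le0$. Let $q$ be the least positive integer with $2^q>2qW+1$, so that $q=O(\log(W+2))$.

**Lemma 2.2.** *Any $q$ items include the domain of an improving signing.*

*Proof.* Two distinct subsets have the same sum of first coordinates. Delete their common items, and give the two remainders opposite signs. This signing or its negative is improving. ∎

### 2.1. Incremental Minimum Spanning Tree Problem with Weighted Increments

**Definition 2.3 (Weighted Incremental Minimum Spanning Tree).** Let $G$ be a connected graph with $n$ nodes, $m$ arcs, real arc costs $c$, nonnegative integer arc weights $w$, and an initial spanning tree $T^0$. Find a minimum cost spanning tree $T$ with $w(T\oplus T^0)\le k$.

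Set $a_e=-w_e$ for $e\in T^0$ and $a_e=w_e$ otherwise. Then $w(T\oplus T^0)=w(T^0)+a(T)$. It therefore suffices to find, for arbitrary integers $a_e$ and every attainable value $b$, the cheapest spanning tree $T^*$ with $a(T^*)=b$. Write $W=\sum_e|a_e|$ and $L=\log(m+W+2)$.

#### 2.1.1. Comparisons and Exchanges

The items are the pairs of distinct arcs. The two signs of $\{e,g\}$ mean "$g$ beats $e$" and "$e$ beats $g$." The vector of "$g$ beats $e$" is $(a_e-a_g,\;c_e-c_g)$, which is the effect of replacing $g$ by $e$.

We call a signing admissible if there is a graph $\Gamma$ on its items such that

- every set $J$ of these items spans at most $2|J|$ arcs of $\Gamma$, and
- no restriction of the signing to an independent set of $\Gamma$ is improving.

This family is closed under restriction.

**Lemma 2.4.** *The admissible signings have dimension less than $d=16q^2$.*

*Proof.* Suppose that all $2^d$ signings of a $d$-set are admissible, and fix a graph $\Gamma$ for each. A random subset $J$ of size $2q$ fails to be independent in a given $\Gamma$ with probability at most
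$$2d\cdot\frac{2q(2q-1)}{d(d-1)}<\frac12 .$$
So some $J$ is independent for at least half of the signings. Hence at least $2^{2q-1}$ signings with domain $J$ have no improving restriction.

By Lemma 2.2, these signings miss a pattern on every $q$-subset of $J$. The Sauer–Shelah lemma (Sauer 1972) bounds the size of such a family by $\sum_{j<q}\binom{2q}{j}<2^{2q-1}$, a contradiction. ∎

Thus $\Delta=O(L^3)$. Admissibility of $p$ signed items can be tested by enumeration in $p^{O(p)}$ operations. Every prediction that we need can therefore be computed in $2^{O(L^4)}$ operations.

Root $T^*$ at any node. Let $\prec_1$ be a depth-first preorder, and let $\prec_2$ be the preorder that visits the children of every node in the opposite order.

Let $X$ be the node set of a subtree of $T^*$, with top node $t$. Suppose that an arc $e\notin T^*$ joins $X$ to a node $u\notin X$. Let $g$ be the arc by which the tree path to $u$ leaves $X$. We call $(g,e)$ an *exchange at $X$*. It has

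- type 1 if $u\prec_1t$,
- type 2 if $u\prec_2t$,
- type 3 if $u$ is a descendant of $t$.

Every exchange has at least one type. It is *pendant* if $g$ is the only arc of $T^*$ leaving $X$.

**Lemma 2.5.** *Let $(g_i,e_i)$ be exchanges at pairwise disjoint sets $X_i$. Suppose that neither $g_i$ nor $e_i$ has an end in $X_{i'}$ for any $i'\ne i$. Suppose also that, for one fixed $j$, every exchange is pendant or has type $j$. Then replacing every $g_i$ by $e_i$ in $T^*$ gives a spanning tree.*

*Proof.* Contract each $X_i$ to a node $x_i$. We first make the nonpendant exchanges.

If $j\in\{1,2\}$, order the nodes by $\prec_j$, placing $x_i$ at the position of its top node. Each $g_i$ is the parent arc of $x_i$, and $e_i$ also leads to an earlier node. After the exchanges, every nonroot node still has one chosen arc to an earlier node. These arcs form a spanning tree.

If $j=3$, make the exchanges in order of nondecreasing depth of $x_i$. The original tree path between the ends of $e_i$ descends from $x_i$, so it contains no previously removed arc. It is still present and contains $g_i$. Each exchange therefore produces a spanning tree.

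None of these exchanges involves an arc at a pendant $x_i$. Those nodes are still leaves, and each can be reattached by its arc $e_i$. ∎

#### 2.1.2. A Quasi-Polynomial Algorithm

The algorithm grows a forest $F$, whose components we call *blocks*. It follows its predictions except at the steps listed in a short *script*. Such an entry specifies a step number and the action to take.

**Algorithm 1.** The run for one script. Initially $F$ and the signings $\beta_1,\ldots,\beta_4$ are empty, and no block is frozen.

*Phase 1.* At each step, take the first action that applies.

1. If the script says so, correct one of $\beta_1,\beta_2,\beta_3$ and freeze a specified block.
2. If an unfrozen block has a leaving arc that beats all its other leaving arcs in all three predictions, add the first such arc to $F$. The merged block is frozen if the block at the other end was frozen.
3. Otherwise, end the phase.

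*Phase 2.* Keep the blocks of Phase 1 fixed. While more than one block remains, do the following.

1. If the script names a block for this step, make it the current block.
2. Consider the arcs from the current block to the other remaining blocks. Select the one that beats all the rest in the prediction of $\beta_4$. The script may instead select an arc and correct $\beta_4$.
3. Add the selected arc to $F$, delete the current block, and move to the block at the other end of the arc.

A run that cannot continue is discarded.

**Theorem 2.6.** *For arbitrary real costs, the cheapest spanning tree with $a(T)=b$ can be found for all attainable $b$ in $2^{O(L^4)}$ operations, deterministically. The same bound holds for the weighted incremental minimum spanning tree problem.*

*Proof.* We construct a script with $O(\Delta)$ entries that produces $T^*$. It maintains $F\subseteq T^*$.

In Phase 1, the script intervenes in two situations.

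(a) Action 2 is about to add an arc $e\notin T^*$ for a block $X$. Let $(g,e)$ be the exchange at $X$, and let $j$ be one of its types. Record "$g$ beats $e$" in $\beta_j$, and freeze $X$.

(b) The phase is about to end, but some unfrozen block $X$ is a leaf of $T^*/F$. Let $g$ be its tree arc. Since action 2 does not apply, some $\beta_j$ predicts that another arc $e$ leaving $X$ beats $g$. Record "$g$ beats $e$" in $\beta_j$, and freeze $X$. This exchange is pendant.

Every record names an arc of $T^*$ as the winner and contradicts the current prediction. Its item was therefore unsigned, and the record is a correction. The recorded sets $X$ are pairwise disjoint, because a later unfrozen block contains no frozen node.

We claim that $\beta_j$ stays admissible. Join two of its records in $\Gamma$ if an arc of one has an end in the set $X$ of the other. Each record creates at most two arcs of $\Gamma$. For a nonempty independent set of records, Lemma 2.5 gives a spanning tree $T\ne T^*$. Their vectors sum to
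$$\bigl(a(T)-a(T^*),\;c(T)-c(T^*)\bigr),$$
so they are not improving, by the unique optimality of $T^*$.

Theorem 2.1 now limits Phase 1 to $3\Delta$ corrections. If more than one block remains, all leaves of $T^*/F$ are frozen. This tree therefore has at most $3\Delta$ leaves.

For Phase 2, root $T^*/F$ at any block. Start at a nonroot leaf and delete it. Continue at its parent if the parent has become a nonroot leaf, and otherwise restart at another nonroot leaf. Every restart is at an original leaf, so the script needs to name at most $3\Delta$ blocks.

The parent arc $g$ is the only arc of $T^*$ from the current block to a remaining block. If some competing arc $e$ is predicted to beat $g$, the script selects $g$ and records "$g$ beats $e$" in $\beta_4$. Any subset of these exchanges gives a spanning tree, since each nonroot block keeps one chosen arc to a block that survives it. Thus $\beta_4$ is admissible, with a graph $\Gamma$ that has no arcs. There are at most $\Delta$ such corrections, and the run ends with $F=T^*$.

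Each entry takes $O(L)$ bits. We run all $2^{O(\Delta L)}=2^{O(L^4)}$ scripts of the required length and keep the cheapest spanning tree found for each $b$. ∎

### 2.2. Constrained Minimum Spanning Tree Problem

In this problem, we minimize $p(T)$ over the spanning trees with $c(T)\le C$. The data are rational, and $p\ge0$.

**Corollary 2.7.** *For a feasible instance and $0<\varepsilon\le1/2$, a spanning tree with $c(T)\le C$ and $p(T)\le(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in $2^{O(\log^4(m/\varepsilon))}$ arithmetic operations.*

*Proof.* Try each value $\hat p$ for the largest coefficient in an optimal tree, and delete all arcs with larger coefficients. If $\hat p=0$, a minimum spanning tree for $c$ suffices.

Otherwise, set $a_e=\lfloor np_e/(\varepsilon\hat p)\rfloor$, so that $W\le mn/\varepsilon$. Apply Theorem 2.6, and take the least $b$ whose cheapest tree meets the budget. For the correct $\hat p$, this tree satisfies
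$$p(T)\le\frac{\varepsilon\hat p}{n}(b+n)\le\mathrm{OPT}+\varepsilon\hat p\le(1+\varepsilon)\mathrm{OPT}.$$
∎

## 3. Node Cut Problems in Planar Networks

In this section, $G=(V,E)$ is planar. Its nodes have nonnegative real costs $c$ and nonnegative integer weights $w$. We write $W=w(V)$ and $L=\log(|V|+W+2)$. For a node set $B$, let $N(B)$ be its set of neighbors outside $B$, and let $N[B]=B\cup N(B)$. Two node sets *touch* if they intersect or an arc joins them.

### 3.1. Incremental Minimum Node Cut

**Definition 3.1 (Incremental Minimum Node Cut with Node Inclusion).** We are given an initial source side $B^0\neq\emptyset$ that induces at most $r$ components, a set of sinks outside $N[B^0]$, and a limit $k\ge0$. Find $B\supseteq B^0$ that minimizes $c(N(B))$, subject to $w(B\setminus B^0)\le k$ and to $N[B]$ containing no sink.

The case $B^0=\{s\}$ is the node-capacitated analogue of the case that Şeref et al. (2009) prove NP-complete in general networks.

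We use a slightly more general form. It has a set $S$ of *sources*, with $1\le|S|\le r$, and a set $U\supseteq S$ of permitted nodes. A *cut* is a partition $(A,X,B)$ of $V$ with $S\subseteq B\subseteq U$ and no arc between $A$ and $B$. The *bounded cut problem* is to minimize $c(X)$ subject to $w(B\setminus S)\le k$. Definition 3.1 reduces to it by contracting the components of $B^0$ and excluding the sinks and their neighbors from $U$.

For the application to separators, we also need to find cuts that are only locally optimal.

**Definition 3.2 (Stable Cut).** Let $0<\varepsilon\le1$. A cut $(A^*,X^*,B^*)$ is *$\varepsilon$-stable* if the following conditions hold.

(i) $X^*=N(B^*)$, and every component of $G[B^*]$ contains a source.

(ii) There is a function $\mu\ge0$ on $V$, with $\mu(V)\le1$, that has the following property. If a cut $(A,X,B)$ agrees with $(A^*,X^*,B^*)$ outside a set $D$ and
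$$\mu(D)\le\varepsilon,\qquad w(B)\le w(B^*),\qquad c(X)\le c(X^*),$$
then $X=X^*$.

By (i), the conclusion $X=X^*$ implies $B\supseteq B^*$.

**Theorem 3.3.** *Fix $r$ and $\varepsilon$. In a planar graph, the bounded cut problem, and hence the problem of Definition 3.1, can be solved deterministically in $2^{O(L^7)}$ operations. Within the same bound, one can compute a list of cuts that includes every $\varepsilon$-stable cut.*

The proof occupies the rest of §3.1. Components of $G$ without a source lie in $A^*$, so we delete them. Let $n$ be the number of nonsource nodes. The case $n=0$ is trivial. For the analysis, fix an $\varepsilon$-stable cut $(A^*,X^*,B^*)$.

#### 3.1.1. Dividing the Cut into Pieces

Fix a spanning forest $T$ of $G$ with one tree rooted at each source. A *spoke* is a nonempty downward path of $T$ that contains no source. Its first node is its *head*, and its other nodes form its *tail*. There are at most $n^2$ spokes, and they do not depend on the unknown cut.

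For a set $\sigma$ of spokes, let $V(\sigma)$ be the set of their nodes and $P(\sigma)$ the union of their tails. A spoke is *genuine* if its head lies in $X^*$ and its tail lies in $A^*$.

We use the following separator lemma of Lipton and Tarjan (1979), in the form given by Thorup (2004). *In a planar graph with nonnegative node weights and a rooted spanning tree, there are three root paths whose removal leaves components of at most half the total weight each.*

**Lemma 3.4.** *For every $C\subseteq V\setminus B^*$, there are at most $6r$ genuine spokes whose removal from $G[C]$ leaves components of at most $|C|/2$ nodes each.*

*Proof.* Contract every component of $G[B^*]$ to a root. Attach each node of $X^*$ to an adjacent root. Attach each node of $A^*$ to its parent in $T$, which lies in $A^*\cup X^*$. This gives a spanning forest with at most $r$ trees. Each nontrivial root path consists of a root followed by a genuine spoke.

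Complete the forest to a spanning tree, first adding arcs between components of the planar graph if it is disconnected. Apply the separator lemma with weight 1 on $C$ and weight 0 elsewhere. Each of the three paths meets each tree of the forest in at most one subpath, which is covered by two root paths of that tree. ∎

We define *pieces* $(\sigma,C)$ level by level. The pieces of level 0 are the pairs $(\emptyset,C)$, where $C$ is a component of $G-B^*$. Given a piece $(\sigma,C)$, add the spokes of Lemma 3.4 to $\sigma$ to obtain $\sigma'$. Its children are the pairs $(\sigma',C')$, where $C'$ is a component of $G[C\setminus V(\sigma')]$.

Put $h=\lfloor\log n\rfloor+1$. Induction on the level gives three properties.

(P1) In a piece $(\sigma,C)$, the set $\sigma$ consists of genuine spokes, and $C$ is a component of $G-B^*-V(\sigma)$.

(P2) The sets $C$ of distinct pieces of one level do not touch.

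(P3) There are no pieces of level $h$, and every spoke set above has at most $6rh$ members.

From now on, we consider only spoke sets of size at most $6rh$. There are $2^{O(L^2)}$ of them.

#### 3.1.2. Rules and Their Filtering

A *rule* is a pair $\rho=(\sigma,C)$, where $C$ is a nonempty node set disjoint from $S\cup V(\sigma)$. Its *premise* is
$$V(\sigma)\cap B^*=\emptyset\quad\text{and}\quad P(\sigma)\cap N(B^*)=\emptyset.$$
It is *false* if its premise holds but $C\cap B^*\ne\emptyset$. Every piece is a rule whose premise holds and which is not false. Two rules touch if their sets $C$ do.

Let $\partial\rho$ be the set of nodes of $C$ that have a neighbor outside $C\cup V(\sigma)$. Define
$$U_\rho=(C\cap U)\setminus N(P(\sigma)),\qquad
\psi_\rho(Z)=c\bigl((N[Z]\cap C)\setminus\partial\rho\bigr)-c(Z)\quad(Z\subseteq U_\rho).$$
If $\rho$ is false, its premise implies $B^*\cap C\subseteq U_\rho$.

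The next lemma shows that $\psi_\rho$ measures the cost of adding nodes inside a piece. It also bounds the saving from removing nodes inside a false rule.

**Lemma 3.5.** *Let $\rho_i=(\sigma_i,C_i)$, for $i\in I^+\cup I^-$, be pairwise nontouching rules. For $i\in I^+$, let $\rho_i$ be a piece and let $Z_i\subseteq U_{\rho_i}$. For $i\in I^-$, let $\rho_i$ be false and let $Z_i=B^*\cap C_i$. Then there is a cut $(A',X',B')$ that agrees with $(A^*,X^*,B^*)$ outside $D=\bigcup_iC_i$ and satisfies*
$$B'=\Bigl(B^*\setminus\bigcup_{i\in I^-}Z_i\Bigr)\cup\bigcup_{i\in I^+}Z_i,$$
$$c(X')\le c(X^*)+\sum_{i\in I^+}\psi_{\rho_i}(Z_i)-\sum_{i\in I^-}\psi_{\rho_i}(Z_i).$$

*Proof.* Clearly $S\subseteq B'\subseteq U$. Set $X'=(X^*\setminus D)\cup(N(B')\cap D)$, and let $A'$ consist of the remaining nodes.

To see that this is a cut, take $v\in N(B')\setminus D$. Then $v\notin B^*$. If $v$ has a neighbor in $B^*$, it lies in $X^*$. Otherwise it has a neighbor in some $Z_i$ with $i\in I^+$. By (P1), $v\in V(\sigma_i)$. By the definition of $U_{\rho_i}$, it is not in a tail. So $v$ is the head of a genuine spoke and again lies in $X^*$. Hence $N(B')\subseteq X'$.

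The cost changes only within the sets $C_i$. Let $Y_i$ be the set of nodes of $C_i$ with a neighbor in $B^*\setminus C_i$. Since the rules do not touch, $B'$ and $B^*$ agree on $N(C_i)$. In either cut, if the source side meets $C_i$ in $Z$, the cost within $C_i$ is therefore
$$c(Y_i)+c\bigl((N[Z]\cap C_i)\setminus Y_i\bigr)-c(Z).$$

For $i\in I^+$, property (P1) gives $Y_i=\partial\rho_i$. The set $Z$ changes from $\emptyset$ to $Z_i$, so the cost changes by $\psi_{\rho_i}(Z_i)$.

For $i\in I^-$, the premise gives $Y_i\subseteq\partial\rho_i$. The set $Z$ changes from $Z_i$ to $\emptyset$, so the cost changes by at most $-\psi_{\rho_i}(Z_i)$. ∎

For $\ell\in\{0,\ldots,W\}$, define
$$z_\rho(\ell)=\min\{\psi_\rho(Z):Z\subseteq U_\rho,\ w(Z)\le\ell\}.$$

Let $R$ be the union of the components of $G-C-V(\sigma)$ that contain a source. We call $\rho$ *proper* if $N(C)\subseteq V(\sigma)\cup R$. Every piece is proper, because $B^*\subseteq R$.

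For a proper rule, take $G[C\cup R]$ and contract each component of $G[R]$ to a source. The resulting graph is planar, with at most $r$ sources and $|C|$ other nodes. In it, the neighborhood of the sources together with $Z$ costs $c(\partial\rho)+\psi_\rho(Z)$. Thus computing $z_\rho(\ell)$ is a bounded cut problem with $|C|$ nonsource nodes.

**Lemma 3.6.** *Let $\mathcal L$ be a list of $2^{O(L^2)}$ rules that contains all pieces of level $j$. One can produce $2^{O(L^5)}$ sublists, one of which contains all pieces of level $j$ and no false rule. This takes $2^{O(L^5)}$ operations, together with $2^{O(L^2)}$ solutions of bounded cut problems with at most $n/2$ nonsource nodes.*

*Proof.* Compute $z_\rho(\ell)$ for every $\ell$ and every proper rule in $\mathcal L$ with $|C|\le n/2$. The items are the pairs $(\rho,\ell)$ with $z_\rho(\ell)<0$. Such an item has vector $(\ell,z_\rho(\ell))$.

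A signing is admissible if it contains none of the following:

(a) two items of the same rule with opposite signs;

(b) two items of distinct touching rules, both signed $+$;

(c) an improving signing of at most $q$ items that belong to distinct, pairwise nontouching rules.

Among any $q$ items, either two share a rule, or two belong to touching rules, or Lemma 2.2 supplies a pattern (c). The dimension is therefore less than $q$. There are $2^{O(L^2)}$ items, so $\Delta=O(L^3)$ in Theorem 2.1.

*Heavy rules.* Call a rule *heavy* if $|C|>n/2$ or $\mu(C)>\varepsilon/q$. Average $\mu$ with the uniform distribution on the nonsource nodes. Every heavy rule then has mass greater than $\varepsilon/(4q)$. So in any family of heavy rules, some node belongs to at least this fraction of the sets $C$. Choosing such nodes greedily gives a set $H$ of $O(L^3)$ nodes that meets every heavy rule in $\mathcal L$. By (P2), at most $|H|$ pieces of level $j$ meet $H$.

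*The intended signing.* We sign only items of rules that avoid $H$. Give $+$ to all items of the pieces of level $j$.

For each proper false rule $\rho$ that avoids $H$, let $Z=B^*\cap C$. We have $\psi_\rho(Z)<0$. Otherwise, Lemma 3.5 would remove $Z$ without raising the cost or the weight. Stability would then give $B^*\setminus Z\supseteq B^*$, which is impossible. Hence $z_\rho(w(Z))\le\psi_\rho(Z)<0$, and $(\rho,w(Z))$ is an item. Give it the sign $-$.

*Admissibility.* The intended signing avoids (a) because pieces are not false, and it avoids (b) by (P2).

Suppose that it contains a pattern (c). Apply Lemma 3.5, using a minimizer in the definition of $z_\rho(\ell)$ for each item signed $+$. Such an item adds weight at most $\ell$ and changes the cost by $z_\rho(\ell)$. An item signed $-$ removes weight exactly $\ell$ and changes the cost by at most $-z_\rho(\ell)$. Therefore
$$w(B')\le w(B^*),\qquad c(X')\le c(X^*),\qquad \mu(D)\le q\cdot\frac{\varepsilon}{q}=\varepsilon .$$
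Stability gives $X'=X^*$ and $B'\supseteq B^*$. So the pattern has no item signed $-$. But then all its cost changes are negative, which gives $c(X')<c(X^*)$, a contradiction.

*Enumeration.* Enumerate a set $H$ of the above size, a signing $\beta$ of at most $\Delta$ items, and at most $|H|$ rules of $\mathcal L$ to keep unconditionally. In addition, keep each proper rule with $|C|\le n/2$ that avoids $H$ and has all its items predicted $+$ by $\beta$.

There are $2^{O(L^5)}$ choices. In one of them, $H$ is the set constructed above, the prediction extends the intended signing, and the unconditional rules are the level-$j$ pieces that meet $H$. This choice keeps all pieces of level $j$ and no false rule. ∎

#### 3.1.3. The Algorithm

**Algorithm 2.** Procedure that lists the stable cuts.

1. Set $\mathcal H_h=\emptyset$.
2. For $j=h-1,\ldots,0$, do the following.
   - For every spoke set $\sigma'$, let $Y(\sigma')$ be the union of $V(\sigma')$ and all sets $C'$ with $(\sigma',C')\in\mathcal H_{j+1}$.
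   - Let $\mathcal L$ consist of all $(\sigma,C)$ such that $C$ is a component of $G[Y(\sigma')\setminus V(\sigma)]$ for some $\sigma'\supseteq\sigma$.
   - Branch over the sublists produced by Lemma 3.6, taking each in turn as $\mathcal H_j$.
3. Let $B$ be the complement of the union of all $C$ with $(\emptyset,C)\in\mathcal H_0$. If $B\subseteq U$, output the cut with source side $B$ and $X=N(B)$.

*Proof of Theorem 3.3.* We show that, on some branch, every $\mathcal H_j$ contains all pieces of level $j$ and no false rule. For $j=h$, this follows from (P3).

Suppose that it holds for $j+1$. Let $(\sigma,C)$ be a piece of level $j$, and let $\sigma'$ be the spoke set used to divide it. Every node of $C$ lies in $V(\sigma')$ or in a child, so $C\subseteq Y(\sigma')$. The spokes of $\sigma'$ are genuine and $\mathcal H_{j+1}$ has no false rule, so $Y(\sigma')\cap B^*=\emptyset$. By (P1), $C$ is a component of $G[Y(\sigma')\setminus V(\sigma)]$.

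Thus $\mathcal L$ contains all pieces of level $j$. It has size $2^{O(L^2)}$, because a rule in it is determined by two spoke sets and one node. Lemma 3.6 completes the induction.

At level 0, the retained rules with $\sigma=\emptyset$ cover $V\setminus B^*$. Their premises hold, so none of them meets $B^*$. Step 3 therefore outputs the stable cut.

To solve a bounded cut problem, consider its unique optimal set $X^*$. Let $B^*$ be the union of the components of $G-X^*$ that contain a source. This source side is feasible, and optimality gives $N(B^*)=X^*$. The resulting cut is 1-stable. So the cheapest feasible cut in the list is optimal.

Algorithm 2 performs $2^{O(hL^5)}=2^{O(L^6)}$ operations and recursive calls. Each call at least halves $n$, and it increases neither $W$ nor the number of sources. The total is $2^{O(L^7)}$. ∎

### 3.2. Minimum Balanced Node Separator

**Definition 3.7 (Balanced Node Separator).** A set $X\subseteq V$ is *$\alpha$-balanced* if the components of $G-X$ can be divided into two sides, each of weight at most $\alpha W$.

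Fix $\alpha\in(1/2,1)$, and put $\gamma=\alpha-1/2$. We may assume that $W>0$. We use the following packing observation. Suppose that some components of $G-X$ already form two sides of weight at most $\alpha W$, and every other component weighs at most $\gamma W$. Then $X$ is $\alpha$-balanced. Indeed, each remaining component can be added to the lighter side, whose weight is at most $W/2$.

A balanced separator limits both sides, whereas a bounded cut limits only one. The next lemma shows that small modifications cannot violate the second limit once a bounded number of separator nodes are fixed.

**Lemma 3.8.** *There are constants $r$, $p$, and $\varepsilon>0$, depending only on $\alpha$, with the following property. The cheapest $\alpha$-balanced set $X^*$ has a subset $X_0$ of at most $p$ nodes such that either $X_0=X^*$, or $X^*\setminus X_0$ is the middle set of an $\varepsilon$-stable cut of $G-X_0$. This cut has at most $r$ sources, and all nodes are permitted.*

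*Proof.* Call a component of $G-X^*$ *small* if its weight is at most $\gamma W/8$, and *large* otherwise. There are at most $r=\lceil8/\gamma\rceil$ large components.

Fix a balanced division. Let $A_1$ and $B^*$ be the unions of the large components on its two sides, named so that $w(A_1)\le w(B^*)$. Choose one source in each component of $G[B^*]$. The cut that we construct has source side $B^*$, and all small components lie on its other side.

*Case 1: $w(B^*)\ge W/2$.* The set $N(B^*)\subseteq X^*$ is $\alpha$-balanced, so it equals $X^*$. Take $X_0=\emptyset$ and $\mu=w/W$.

Consider a cut $(A,X,B)$ that agrees with ours outside a set of weight at most $\gamma W$ and has $w(B)\le w(B^*)$. Then $w(B)\le\alpha W$ and $w(A)\le W/2+\gamma W=\alpha W$. So $X$ is $\alpha$-balanced, and $c(X)\le c(X^*)$ forces $X=X^*$. Our cut is therefore $\gamma$-stable.

*Case 2: $w(B^*)<W/2$.* Define
$$\nu(v)=w(v)+\sum_{K\text{ small}:\ v\in N(K)}w(K),\qquad X_0=\{x\in X^*:\nu(x)>\gamma W\}.$$
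Since $G$ has no $K_{3,3}$ minor, any three components of $G-X^*$ have at most two common neighbors.

We first bound $|X_0|$. At most $2/\gamma$ nodes weigh more than $\gamma W/2$. Any other $x\in X_0$ is adjacent to small components of total weight $t>\gamma W/2$. Sum the product of the three weights over all ordered triples of distinct small components adjacent to $x$. The result is at least
$$t\,(t-\gamma W/8)(t-\gamma W/4)\ge(\gamma W/4)^3 .$$
Each triple is counted for at most two nodes, so these sums total at most $2W^3$. Hence $|X_0|\le p:=\lceil 2/\gamma+128/\gamma^3\rceil$.

Next, every $x\in X^*\setminus X_0$ has a neighbor in $B^*$ and a neighbor in $A_1$. If it had none in $B^*$, we could put $x$ and its adjacent small components on the side of $A_1$. That side would weigh at most $W/2+\nu(x)\le\alpha W$. The packing observation would then make the cheaper set $X^*\setminus\{x\}$ balanced. The argument for $A_1$ is the same.

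If $B^*=\emptyset$, it follows that $X^*=X_0$, and we are done. Otherwise, $X^*\setminus X_0$ is the neighborhood of $B^*$ in $G-X_0$, which gives condition (i) of stability.

A small component has at most $2r^2$ neighbors in $X^*\setminus X_0$, because each of them is also adjacent to a pair of large components. Thus $\nu(V\setminus X_0)\le(1+2r^2)W$. On $V\setminus X_0$, take
$$\mu=\frac{\nu}{(1+2r^2)W},\qquad \varepsilon=\frac{\gamma}{1+2r^2}.$$

Let $(A,X,B)$ be a cut of $G-X_0$ that agrees with ours outside a set $D$, where $\nu(D)\le\gamma W$ and $w(B)\le w(B^*)$. If a small component $K$ has $N(K)\cap D=\emptyset$, then $N(K)\subseteq X\cup X_0$. In that case, $K\cap A$ is a union of components of $G-X-X_0$ and weighs at most $\gamma W$.

The rest of $A$ lies in $A_1$, in $D$, or in small components that have a neighbor in $D$. Its weight is at most $W/2+\nu(D)\le\alpha W$. By the packing observation, $X\cup X_0$ is $\alpha$-balanced. So $c(X)\le c(X^*\setminus X_0)$ forces $X=X^*\setminus X_0$, which gives condition (ii).

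This value of $\varepsilon$ is less than $\gamma$, so it serves in both cases. ∎

**Theorem 3.9.** *Fix $\alpha\in(1/2,1)$. Let $G=(V,E)$ be a planar graph with nonnegative real node costs and nonnegative integer node weights of total $W$. A minimum cost $\alpha$-balanced node separator can be found deterministically in $2^{O(\log^7(|V|+W+2))}$ operations.*

*Proof.* Enumerate every set $X_0$ of at most $p$ nodes and every nonempty set of at most $r$ sources in $G-X_0$. There are polynomially many choices. For each choice, apply Theorem 3.3 to $G-X_0$.

The candidates are the sets $X_0$ and the sets $X_0\cup X$, where $X$ is the middle set of a listed cut. Test each candidate for balance by the subset-sum dynamic program on its component weights. By Lemma 3.8, the cheapest balanced candidate is optimal. ∎

## 4. Conclusion

We have shown that a few corrections to a prediction can take the place of a Lagrangian multiplier in two incremental network problems. The method solves the weighted incremental spanning tree problem in all graphs. It also solves the planar incremental node cut problem with node inclusion, when the initial source side has a bounded number of components. The first result gives a quasi-polynomial approximation scheme for constrained spanning trees. The second gives optimal $\alpha$-balanced node separators in planar graphs for each fixed $\alpha\in(1/2,1)$. With polynomially bounded weights, none of the problems solved exactly here is NP-hard unless every problem in NP has a quasi-polynomial algorithm.

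The exponents are large, and the algorithms are not intended for computation. We do not obtain polynomial time. Exact node bisection also remains open, since Lemma 3.8 needs $\alpha>1/2$. Finally, our results do not cover the incremental assignment problem of Şeref et al. (2009), or the corresponding arborescence problem with arbitrary costs.
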